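\documentclass[12pt]{article}
\usepackage[a4paper,total={6.8in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rh}{R_{\mathrm h}}
\newcommand{\Ccl}{C_{\mathrm{cl}}}
\newcommand{\Cq}{C_{\mathrm q}}
\newcommand{\Cea}{C_{\mathrm{ea}}}
\newcommand{\Ccog}{C_{\mathrm{cog}}}
\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sD}{\mathsf D}
\newcommand{\sB}{\mathsf B}
\newcommand{\bW}{\bar W}
\newcommand{\Ps}{\mathcal P_*}
\newcommand{\cM}{|\mathcal M|}
\newcommand{\cT}{|\mathcal T|}
\newcommand{\tphi}{\tilde\phi}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
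\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{State-Dependent Channels with a\\ Message-Oblivious Quantum Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity gain of a classical state-dependent channel is determined to leading order, as the help rate $\Rh$ tends to zero, for a noncausal helper that does not know the message but has quantum resources. The result covers the Gaussian channel and every discrete memoryless channel that has a unique capacity-achieving input distribution and for which an explicit constant $V$ is positive. The gain is asymptotic to $\sqrt{4V\Rh/\log(1/\Rh)}$ with a quantum description, and to $\sqrt{8V\Rh/\log(1/\Rh)}$ with a classical description and shared entanglement. A classical oblivious helper gains only $O(\Rh)$. On the Gaussian channel, quantum help outperforms classical oblivious help at every positive signal-to-noise ratio and help rate.
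\end{abstract}

\section{Introduction and Main Result}

A helper that sees the states of a channel is much more useful when it also knows the message: among several codewords for that message, it can then pick one that suits the states. Lapidoth, Wang, and Yan found the resulting capacity for the state-dependent discrete memoryless channel (SD-DMC) \cite{LWY} and for the Gaussian channel \cite{LWYG}. By their formulas, a small help rate $\Rh$ typically buys a gain of order $\sqrt{\Rh}$. A message-oblivious helper on the Gaussian channel gains exactly $\Rh$ \cite{LM}.

One would like to know what can replace knowledge of the message. On the Gaussian channel, feedback can \cite{LWYG}. We show that a quantum description nearly can, without feedback, and we determine by how much it falls short. The encoder chooses its measurement of the description according to the message, and the outcome selects the codeword. The gain per unit of help then grows without bound as $\Rh\downarrow0$, although the channel and the message are classical.

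Entanglement does not increase the capacity of an ordinary DMC \cite{BSST}. Gains have been obtained from nonlocal games for multiple-access channels \cite{LALS}, and for certain channels with causal state information and an entangled encoder and decoder \cite{YJQ}. For unlimited noncausal side information, Dupuis \cite{Dup} gave a formula whose auxiliary system has unbounded dimension. Here the side information is rate limited, and an explicit scheme is matched, constant included, by a converse that holds for every finite-dimensional state shared by the three parties.

\subsection{Problem Formulation}

Logarithms are natural. An SD-DMC has finite alphabets, IID states of PMF $Q_S>0$, and transition law $W(y|x,s)$. Output letters that never occur are discarded. The message $M$ is uniform over a set $\mathcal M$ of size $\lceil e^{nR}\rceil$ and is independent of $S^n$. We compare four kinds of help.
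\begin{itemize}
\item \emph{Classical.} A function $T$ of $S^n$, with values in a set $\mathcal T$ of size at most $e^{n\Rh}$, is revealed to the encoder and the decoder.
\item \emph{Cognizant.} The same, but $T$ is a function of $(S^n,M)$, as in \cite{LWY}.
\item \emph{Quantum.} The helper sends the encoder a system of dimension at most $e^{n\Rh}$, in a state determined by $S^n$. The encoder applies a measurement determined by $M$ and transmits its outcome $X^n$. The decoder sees only $Y^n$. No entanglement is shared.
\item \emph{Entanglement-assisted.} The three parties share an arbitrary finite-dimensional state, independent of $(M,S^n)$. The helper measures its share according to $S^n$ and announces the outcome $T\in\mathcal T$, where $\cT\le e^{n\Rh}$. The encoder measures its share according to $(M,T)$ to produce $X^n$. The decoder measures its share according to $(Y^n,T)$ to guess $M$.
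\end{itemize}
The corresponding capacities, for vanishing average error probability, are $\Ccl(\Rh)$, $\Ccog(\Rh)$, $\Cq(\Rh)$, and $\Cea(\Rh)$. The measurements in a code have finitely many outcomes.

The Gaussian channel is $Y_k=X_k+S_k$, with $\{S_k\}$ IID $\mathcal N(0,1)$ and with the constraint $\E[\sum_kX_k^2\mid M=m]\le nA$ for every $m$, where $A>0$.

\subsection{Main Result}

Let $\bW(y|x)=\sum_sQ_S(s)W(y|x,s)$ be the channel without help. Denote its capacity by $C_0$, its capacity-achieving output distribution by $Q_*$, and its set of capacity-achieving input distributions by $\Ps$. Put
\begin{equation}
\phi(x,s)=\sum_yW(y|x,s)\log\frac{\bW(y|x)}{Q_*(y)},\qquad
d(x)=\E\,\phi(x,S)=D\bigl(\bW(\cdot|x)\|Q_*\bigr).
\end{equation}
Recall that $d\le C_0$ and that $\Ps=\{P: P\bW=Q_*,\ \E_P\,d=C_0\}$.

\begin{definition}
An SD-DMC is \emph{regular} if, for each $s$, the number $b(s)=\sum_xP(x)\phi(x,s)$ is the same for all $P\in\Ps$. For such a channel let $\tphi(x,s)=\phi(x,s)-b(s)$ and
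\begin{equation}
V=\max_{P\in\Ps}\sum_{x,s}P(x)\,Q_S(s)\,\tphi(x,s)^2 .
\end{equation}
For the Gaussian channel, $C_0=\frac12\log(1+A)$, $Q_*=\mathcal N(0,1+A)$, and $V=A/(1+A)^2$.
\end{definition}

Every SD-DMC with a unique capacity-achieving input distribution is regular. We first record the two classical benchmarks.

\begin{proposition}\label{prop:bench}
For a regular SD-DMC with $V>0$, and for the Gaussian channel, as $\Rh\downarrow0$,
\begin{equation}
\Ccl(\Rh)=C_0+O(\Rh),\qquad \Ccog(\Rh)=C_0+(1+o(1))\sqrt{2V\Rh}.
\end{equation}
\end{proposition}
\begin{proof}
This is shown in Appendix~\ref{app:bench}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $L=\log(1/\Rh)$. For a regular SD-DMC with $V>0$, and for the Gaussian channel, as $\Rh\downarrow0$,
\begin{align}
\Cq(\Rh)&=C_0+\Bigl(1+O\Bigl(\frac{\log L}{L}\Bigr)\Bigr)\sqrt{\frac{4V\Rh}{L}},\label{eq:q}\\
\Cea(\Rh)&=C_0+\Bigl(1+O\Bigl(\frac{\log L}{L}\Bigr)\Bigr)\sqrt{\frac{8V\Rh}{L}}.\label{eq:ea}
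\end{align}
The rate \eqref{eq:ea} is achievable with a decoder that uses neither $T$ nor entanglement.
\end{theorem}
\begin{proof}
Section~\ref{sec:ach} supplies the lower bounds and Section~\ref{sec:conv} the upper bounds.
\end{proof}

\begin{corollary}\label{cor}
On the Gaussian channel, for every $A>0$ and $\Rh>0$, both $\Cq(\Rh)$ and $\Cea(\Rh)$ strictly exceed $\Ccl(\Rh)=\frac12\log(1+A)+\Rh$.
\end{corollary}
\begin{proof}
Let $C$ be $\Cq$ or $\Cea$. By the theorem, $C(r)>C_0+r$ for some $r\in(0,\Rh)$. Classical help of any rate $r'$ to the encoder alone achieves $C_0+r'$ \cite{LM}. Use it with $r'=(\Rh-r)/\alpha$ during a fraction $\alpha$ of the time, and use the rate-$r$ quantum scheme otherwise. As $\alpha\downarrow0$, the overall rate tends to $C(r)+\Rh-r$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is asymptotic. We do not determine $\Cq$ or $\Cea$ at a fixed help rate.
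\end{remark}

\subsection{Discussion}

By Theorem~\ref{thm:main}, ignorance of the message costs a quantum helper a factor of order $\sqrt L$, whereas it costs a classical helper a factor of order at least $1/\sqrt{\Rh}$. Also, to leading order, one entanglement-assisted bit of help is worth two qubits.

\bigskip
\emph{Gaussian channel.} The advantage is visible at moderate rates. For $A=1$, the bound \eqref{eq:gaussach} with $\theta=0.03$ shows that quantum help of rate $0.0073$ nats raises the capacity by more than $0.0236$ nats. This is over three times the classical gain.

\bigskip
\emph{Memory with defects.} Let a binary cell be stuck at $0$, or at $1$, each with probability $p/2$, where $0<p<1$. The theorem applies with $V=\frac p4\log^2\frac{2-p}{p}$.

\bigskip
\emph{Modulo-additive noise.} Here $\phi$ does not depend on $x$, so $V=0$. Even a cognizant helper gains only $\Rh$ \cite{LWY}, and by \eqref{eq:first} a quantum helper gains no more.

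\bigskip
\emph{Irregular channels.} Regularity cannot be dropped. Suppose that $P_+,P_-\in\Ps$ yield different functions $b_+,b_-$. Their difference $c$ has mean zero under $Q_S$. Let $U$ be a uniform sign and, given $U=\pm$, let $X\sim P_\pm$ and $S\sim Q_S\cdot(1\pm\epsilon c)$ be independent. Then $I(U;S)=O(\epsilon^2)$ and, by \eqref{eq:identity} applied conditionally on $U$,
\[
I(X;Y|U)\ge C_0+\tfrac\epsilon2\,\E\,c(S)^2-O(\epsilon^2).
\]
Describing the states by $U$ to both terminals \cite{HEG} thus gives a classical gain of order $\sqrt{\Rh}$.

\bigskip
\emph{Non-signaling correlations.} Entanglement-assisted capacities are often bounded by allowing all non-signaling correlations. The next result, proved in Appendix~\ref{app:ns}, shows that this method cannot produce the logarithm in \eqref{eq:ea}.

\begin{proposition}\label{prop:ns}
For every SD-DMC and every $\Rh>0$, if the shared quantum state is replaced by an arbitrary tripartite non-signaling box, then the capacity is
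\begin{equation}
\max_{Q_{X|S}\colon I(X;S)\le\Rh}\min\bigl\{I(X;Y|S),\ I(X;Y)-I(X;S)+\Rh\bigr\}.
\end{equation}
\end{proposition}

The second term alone gives $\Ccog(\Rh)$; see \eqref{eq:cog}. The box therefore replaces knowledge of the message completely whenever the first term is inactive, as it is for the defective memory at small $\Rh$. For large $\Rh$ we recover the formula of Yao and Jafar \cite{YJNS}.

\section{Achievability}\label{sec:ach}

The scheme combines remote state preparation \cite{RSP} with Winter's measurement compression \cite{WinM}. The message takes the place of the common randomness in the latter. The resulting rate has the form of the rates of Gel'fand--Pinsker and Heegard--El Gamal \cite{GP,HEG}. That a little dependence yields a first-order gain at a second-order cost is familiar from cooperation on multiple-access channels \cite{NEL}.

\begin{lemma}\label{lem:ach}
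Let $\{\rho_s\}$ be states on a finite-dimensional space, let $\rho=\E\rho_S$, and let $\chi=H(\rho)-\E H(\rho_S)$. Let $\{\Lambda_x\}$ be a measurement with finitely many outcomes, and put $Q_{X|S}(x|s)=\tr\rho_s\Lambda_x$. In the Gaussian case assume $\E X^2<A$. Then all rates below
\[
I(X;Y)-H(\rho)
\]
are achievable with quantum help if $H(\rho)<\Rh$, and with entanglement-assisted help if $\chi<\Rh$. In both cases the decoder uses only $Y^n$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$ and work with subblocks of length $\ell\to\infty$. Write $\rho_{\mathbf s}$ and $\Lambda_{\mathbf x}$ for the $\ell$-fold tensor products. Let $\Pi$ be a typical projector of $\rho^{\otimes\ell}$, so $N_0=\tr\Pi\le e^{\ell(H(\rho)+\epsilon)}$ and $\tr\rho^{\otimes\ell}\Pi\to1$.

We first deliver to the encoder a state $\tau_{\mathbf s}$ on the range of $\Pi$ with $\E\|\tau_{\mathbf S}-\rho_{\mathbf S}\|_1\to0$. A quantum helper sends the normalization of $\Pi\rho_{\mathbf s}\Pi$, which suffices by the gentle measurement lemma.

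With entanglement, let $\lambda=e^{-\ell(\E H(\rho_S)-\epsilon)}$. Obtain $\rho'_{\mathbf s}$ from $\rho_{\mathbf s}$ by setting the eigenvalues above $\lambda$ to zero, and put $\sigma_{\mathbf s}=\Pi\rho'_{\mathbf s}\Pi\le\lambda\Pi$. The law of large numbers and gentle measurement give $\E\|\sigma_{\mathbf S}-\rho_{\mathbf S}\|_1\to0$. The helper and the encoder share $\lceil e^{\ell(\chi+3\epsilon)}\rceil$ maximally entangled states of Schmidt rank $N_0$. The helper tests each of its halves with the effect $\sigma_{\mathbf s}^{\mathsf T}/\lambda$. A test succeeds with probability
\[
\frac{\tr\sigma_{\mathbf s}}{\lambda N_0}\ge e^{-\ell(\chi+2\epsilon)}\tr\sigma_{\mathbf s},
\]
and it then leaves the other half in the state $\sigma_{\mathbf s}/\tr\sigma_{\mathbf s}$. With probability tending to one some test succeeds. The helper announces the first such index, or an arbitrary index if there is none.

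We next construct the encoder's measurement. Draw a list $\mathcal C$ of $N=\lceil N_0e^{\ell\epsilon}\rceil$ words $\mathbf x(j)$ independently from $p(\mathbf x)=\tr(\Pi\Lambda_{\mathbf x})/N_0$, and set
\[
G_j=\frac{\Pi\Lambda_{\mathbf x(j)}\Pi}{N\,p(\mathbf x(j))}.
\]
Then $G_j\ge0$, $\tr G_j=N_0/N\le e^{-\ell\epsilon}$, and $\E\sum_jG_j=\Pi$. Call $\mathcal C$ good if $\sum_jG_j\le(1+1/\ell)\Pi$. By the operator Chernoff bound \cite{AW,Tropp},
\[
\Pr[\mathcal C\text{ is not good}]\le N_0\exp\bigl(-e^{\ell\epsilon}/(3\ell^2)\bigr).
\]
For a good list, the encoder measures with the effects $G_j/(1+1/\ell)$ and one complementary effect, and it sends $\mathbf x(j)$ on outcome $j$. On the complementary outcome, or if the list is not good, it declares a failure and sends a fixed word (zero in the Gaussian case).

Fix a state $\tau$ on the range of $\Pi$ and average over $\mathcal C$. The probability of sending $\mathbf x$ without failure is at most $\tr\tau\Lambda_{\mathbf x}$. Since $\sum_j\tr\tau G_j\le N_0$ always, the probability of no failure is at least $(1-N_0\Pr[\mathcal C\text{ is not good}])/(1+1/\ell)$, which tends to one. Hence the total variation between the law of $(\mathbf S,\mathbf X,\mathbf Y)$ and the IID law tends to zero. As $X$ takes finitely many values, continuity of $H(\mathbf X)$ and $H(\mathbf X|\mathbf Y)$ gives $I(\mathbf X;\mathbf Y)\ge\ell I(X;Y)-o(\ell)$. Given $\mathcal C$, the word $\mathbf X$ takes at most $N+1$ values, so
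\[
I(\mathcal C;\mathbf Y)\ge I(\mathbf X;\mathbf Y)-H(\mathbf X|\mathcal C)\ge\ell\bigl(I(X;Y)-H(\rho)-2\epsilon-o(1)\bigr).
\]

The helper's action does not depend on $\mathcal C$. Repeating the construction over subblocks therefore creates a classical memoryless channel with input $\mathcal C$ and output $\mathbf Y$, and the coding theorem for that channel finishes the proof. In the Gaussian case we use the input cost $\E[\|\mathbf X\|^2\mid\mathcal C]$, whose mean is below $\ell A$ for large $\ell$.
\end{proof}

\subsection{Discrete Channels}

For every $Q_{X|S}$,
\begin{equation}\label{eq:identity}
I(X;Y)=\E\,\phi(X,S)+D(P_{Y|X}\|\bW|P_X)-D(P_Y\|Q_*).
\end{equation}
Let $P\in\Ps$ attain $V$. For small $\delta$ and $\nu$ with $\delta^2\le\nu$, dropping the middle term shows that
\begin{equation}\label{eq:perturb}
Q_{X|S}(x|s)=P(x)\bigl(1+2\delta\tphi(x,s)\bigr)+O(\nu)\quad\Longrightarrow\quad I(X;Y)\ge C_0+2\delta V-O(\nu).
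\end{equation}
Take a space with an orthonormal basis $\{\ket x\}$ indexed by the support of $P$, and measure in this basis. Define
\[
\ket{u}=\sum_x\sqrt{P(x)}\,\ket x,\qquad \ket{v_s}=\sum_x\sqrt{P(x)}\,\tphi(x,s)\ket x .
\]
Then $\langle u|v_s\rangle=0$, $\E\ket{v_S}=0$, and $\E\|v_S\|^2=V$.

For quantum help, let $\rho_s$ be the pure state proportional to $\ket u+\delta\ket{v_s}$, with $\delta^2V=\Rh/(L+2\log L)$. Since $\bra u\rho\ket u\ge1-\delta^2V$, for small $\Rh$ we have
\[
H(\rho)\le\delta^2V\bigl(L+\log L+O(1)\bigr)<\Rh .
\]
Lemma~\ref{lem:ach} and \eqref{eq:perturb} with $\nu=\delta^2$ give the rate $C_0+2\delta V-O(\Rh)$, as required by \eqref{eq:q}.

With entanglement the help is charged only $\chi$, and adding noise to the states lowers $\chi$. Choose
\begin{equation}\label{eq:param}
\nu=\frac{\sqrt{\Rh}}{L^3},\qquad \delta^2V=\frac{2\Rh}{L+8\log L},
\end{equation}
and, with $p=1-O(\nu)$ chosen for unit trace,
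\[
\rho=p\ket u\bra u+\nu\bigl(I-\ket u\bra u\bigr),\qquad \rho_s=\rho+\delta\bigl(\ket u\bra{v_s}+\ket{v_s}\bra u\bigr).
\]
The perturbation adds an off-diagonal entry $w=\delta\|v_s\|$ to a $2\times2$ block with diagonal $(p,\nu)$. The eigenvalues of that block become $p+z$ and $\nu-z$, where $0\le z\le w^2/(p-\nu)\le\nu/2$. So $\rho_s$ is a state, and
\begin{equation}\label{eq:block}
H(\rho)-H(\rho_s)=\int_0^z\log\frac{p+t}{\nu-t}\,dt\le\frac{w^2}{p-\nu}\log\frac2\nu .
\end{equation}
Thus $\chi\le\delta^2V(L/2+3\log L+O(1))<\Rh$, while $H(\rho)=O(\nu L)$. Lemma~\ref{lem:ach} and \eqref{eq:perturb} give the rate $C_0+2\delta V-O(\sqrt{\Rh}/L^2)$, as required by \eqref{eq:ea}.

\subsection{The Gaussian Channel}

Let $\rho_s$ be real qubit states with off-diagonal entry $w(s)$ and mean $\operatorname{diag}(1-\nu,\nu)$. Measure with the effects $(1,u)^{\mathsf T}(1,u)\,\varphi(u)\,du$, where $\varphi$ is the standard normal density. The outcome $U$ has density $\varphi(u)(1+\nu(u^2-1))$ and satisfies $\E U^2=1+2\nu$ and $\E[U|S]=2w(S)$. Its $\chi^2$-divergence from $\varphi$ is $2\nu^2$, whence $h(U)\ge\frac12\log(2\pi e(1+2\nu))-2\nu^2$.

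Let $X=U\sqrt{A/(1+2\nu)}$, and bound $h(X|Y)$ by means of the linear estimation error. With $H_{\mathrm b}$ the binary entropy function, we get
\begin{equation}\label{eq:gaussach}
I(X;Y)-H(\rho)\ge\frac12\log\frac{1+A+2r\sqrt A}{1-r^2}-2\nu^2-H_{\mathrm b}(\nu),\qquad r=\frac{2\,\E[Sw(S)]}{\sqrt{1+2\nu}} .
\end{equation}
Lemma~\ref{lem:ach} applies after $X$ is rounded toward zero to a finite grid. By lower semicontinuity of mutual information, nothing is lost in the limit of fine and wide grids. The right side of \eqref{eq:gaussach} is $C_0+r\sqrt V-O(r^2+H_{\mathrm b}(\nu))$.

For quantum help use the pure states $(\cos\theta s,\sin\theta s)$. Then $\nu=(1-e^{-2\theta^2})/2$ and $\E[Sw(S)]=\theta e^{-2\theta^2}$. The choice $\theta^2=\Rh/(L+2\log L)$ makes $H_{\mathrm b}(\nu)<\Rh$ and yields the lower bound in \eqref{eq:q}.

With entanglement use the diagonal $(1-\nu,\nu)$ for every $s$, with $\nu$ as in \eqref{eq:param}. Let $w(s)=\delta L\sin(s/L)$, where $\delta^2=2\Rh/(L+8\log L)$. Then $\sup_sw(s)^2=o(\nu)$ and $\E w(S)^2\le\delta^2$, so \eqref{eq:block} gives $\chi<\Rh$. Since $\E[Sw(S)]=\delta e^{-1/(2L^2)}$, we obtain the lower bound in \eqref{eq:ea}.

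\section{Converse}\label{sec:conv}

The gain is governed by the correlation between the input and the state. We show that, in a good code, the input is only weakly correlated with the outcome of the same measurement made on a purification of the encoder's system. An operator inequality then shows that such a measurement uses the information about the state inefficiently, by a factor of order $L$.

Throughout, $\Rh$ is small, and implied constants depend only on the channel. In particular, they depend neither on $n$ nor on any dimension.

Let $\sE$ and $\sD$ be the systems of the encoder and the decoder once the help has arrived. With entanglement, each includes a copy of $T$. With quantum help, $\sD$ is trivial. In both cases $M$ is independent of $(S^n,\sE,\sD)$, and $I(S^n;\sE\sD)\le n\Rh$. For quantum help this follows from the dimension bound. With entanglement it holds because the two shares without $T$ are independent of $S^n$, and adding the classical variable $T$ adds at most $H(T)$. Since the states are IID, the chain rule and data processing give
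\begin{equation}\label{eq:budget}
\sum_kI(S_k;\sE)\le n\Rh,\qquad \sum_kI(S_k;MX^n\sD S^{k-1})=I(S^n;MX^n\sD)\le n\Rh .
\end{equation}
Let $K$ be an independent uniform time index. Letters without an index are taken at time $K$; for example, $X=X_K$. Then $I(X;S)\le\Rh$. Let $S'\sim Q_S$ be independent of $X$, and write
\[
\Gamma(f)=\E f(X,S)-\E f(X,S').
\]
Let $Y'^n$ be the output of an independent copy of $\bW$ that is fed $X^n$.

By Fano's inequality it suffices to bound $J=\frac1nI(M;Y^n\sD)$, and we may assume $J\ge C_0$. Since $M$ is independent of $\sD$,
\begin{align*}
nJ\le I(MX^n\sD;Y^n)&\le D\bigl(\rho_{MX^n\sD Y^n}\,\|\,\rho_{MX^n\sD}\otimes Q_*^n\bigr)\\
&=D\bigl(\rho_{MX^n\sD Y^n}\,\|\,\rho_{MX^n\sD Y'^n}\bigr)+n\,\E\,\phi(X,S).
\end{align*}
By data processing,
\begin{equation}\label{eq:YY}
D\bigl(\rho_{MX^n\sD Y^n}\,\|\,\rho_{MX^n\sD Y'^n}\bigr)\le I(S^n;MX^n\sD)\le n\Rh .
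\end{equation}
Also $\E\,\phi(X,S')=\E\,d(X)\le C_0$. For the Gaussian channel this follows from the power constraint, because there $\phi(x,s)=C_0+\frac{(x+s)^2}{2(1+A)}-\frac{s^2}2$. Hence
\begin{equation}\label{eq:first}
J\le C_0+\Gamma(\phi)+\Rh .
\end{equation}

\subsection{Replacing the States}

\begin{lemma}\label{lem:fresh}
There is a constant $c_0\ge1$ such that, with $\eta=c_0L\sqrt{\Rh}$,
\[
I(M;Y'^n\sD)\ge I(M;Y^n\sD)-n\eta .
\]
\end{lemma}

\begin{proof}
Suppose first that the output alphabet has $N$ letters. Let $Z_k=(Y^{k-1},Y'_{k+1},\dots,Y'_n)$. The state of $(M,\sD,Z_k,Y_k)$ is the image of that of $(M,X^n,\sD,S^{k-1},S_k)$ under a channel. If $S_k$ is made independent of the rest, the same channel yields $(M,\sD,Z_k,Y'_k)$. By Pinsker's inequality and \eqref{eq:budget}, the trace distances $\epsilon_k$ between these two images average to at most $\sqrt{\Rh/2}$. Now
\[
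I(M;\sD Z_kY_k)=I(M;\sD Z_k)+H(Y_k|\sD Z_k)-H(Y_k|M\sD Z_k).
\]
By the Alicki--Fannes--Winter inequality \cite{WinC}, replacing $Y_k$ by $Y'_k$ changes each conditional entropy by at most
\[
2\epsilon_k\log N+(1+\epsilon_k)H_{\mathrm b}\Bigl(\frac{\epsilon_k}{1+\epsilon_k}\Bigr),
\]
whatever the size of the conditioning system. This bound is concave and increasing in $\epsilon_k$. Summing over $k$ telescopes and bounds the total loss by $n\,O(\sqrt{\Rh}\,(L+\log N))$. This settles the discrete case.

For the Gaussian channel, Appendix~\ref{app:quant} gives an output quantizer with $N=O(\Rh^{-2})$ cells that lowers $I(M;Y^n\sD)$ by $O(n\Rh)$. Apply the above to the quantized channel, and note that quantizing $Y'^n$ cannot increase $I(M;Y'^n\sD)$.
\end{proof}

Now discard $S^n$ and purify the state of $\sE\sD$. Let $\sB$ consist of $\sD$ and the purifying system, so that $\sE\sB$ is pure. Generate $X^n$ and $Y'^n$ as before. Data processing gives
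\begin{align*}
n\,\E\,d(X)&=D\bigl(\rho_{MX^n\sB Y'^n}\|\rho_{MX^n\sB}\otimes Q_*^n\bigr)
\ge D\bigl(\rho_{M\sB Y'^n}\|\rho_M\otimes\rho_{\sB}\otimes Q_*^n\bigr)\\
&=I(M;\sB Y'^n)+D\bigl(\rho_{\sB Y'^n}\|\rho_\sB\otimes Q_*^n\bigr).
\end{align*}
By Lemma~\ref{lem:fresh}, the mutual information here is at least $n(C_0-\eta)$. Therefore
\begin{equation}\label{eq:key}
\bigl(C_0-\E\,d(X)\bigr)+\tfrac1nD\bigl(\rho_{\sB Y'^n}\|\rho_\sB\otimes Q_*^n\bigr)\le\eta ,
\end{equation}
and both terms on the left are nonnegative.

Let $\rho$ be the state of $\sE$, and let $\{\Lambda_{x^n}\}$ be the encoder's measurement averaged over the message. Measure $\sB$ with the transpose of this measurement in the Schmidt basis. The outcome $\tilde X^n$ satisfies
\[
\Pr[X^n=x^n,\tilde X^n=\tilde x^n]=\tr\bigl(\sqrt\rho\,\Lambda_{x^n}\sqrt\rho\,\Lambda_{\tilde x^n}\bigr).
\]
For a real function $a$ of the input, put $G_k=\sum_{x^n}a(x_k)\Lambda_{x^n}$ and
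\begin{equation}
\kappa(a)=\E\bigl[a(X)a(\tilde X)\bigr]=\frac1n\sum_k\tr\bigl(\sqrt\rho\,G_k\sqrt\rho\,G_k\bigr).
\end{equation}
This is a positive semidefinite quadratic form in $a$, and $\kappa(a)\le\E\,a(X)^2$. We prepare two ways of bounding it when $a(x)=\E[g(Y')|X=x]$ for some function $g$.

In both models, \eqref{eq:key} together with data processing, superadditivity, and convexity of relative entropy gives
\begin{equation}\label{eq:kea}
\kappa(a)=\E\bigl[g(Y')a(\tilde X)\bigr],\qquad D\bigl(P_{Y'\tilde X}\|Q_*\times P_{\tilde X}\bigr)\le\eta .
\end{equation}

With quantum help more is true. Let $\tilde Y^n$ be the output of another copy of $\bW$, fed $\tilde X^n$. It has the same law as $Y'^n$, and Holevo's bound gives $I(Y'^n;\tilde Y^n)\le\log\dim\sE\le n\Rh$. So the law of $(Y'^n,\tilde Y^n)$ has divergence at most $n(2\eta+\Rh)$ from $Q_*^n\times Q_*^n$. Put $\Omega=(K,Y'^{K-1},\tilde Y^{K-1})$. The chain rule yields
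\begin{equation}\label{eq:kq1}
D\bigl(P_{Y'\tilde Y|\Omega}\|Q_*\times Q_*|P_\Omega\bigr)\le2\eta+\Rh,\qquad I(Y';\tilde Y|\Omega)\le\Rh .
\end{equation}
For the second bound we used $I(Y'_k;\tilde Y_k|Y'^{k-1},\tilde Y^{k-1})\le I(Y'^k;\tilde Y^k)-I(Y'^{k-1};\tilde Y^{k-1})$. These two bounds will control the two terms of
\begin{equation}\label{eq:kq2}
\kappa(a)=\E\Bigl[\E[g(Y')|\Omega]\,\E[g(\tilde Y)|\Omega]\Bigr]+\E\operatorname{Cov}\bigl(g(Y'),g(\tilde Y)\,\big|\,\Omega\bigr).
\end{equation}

\subsection{An Operator Inequality}

The next lemma rests on the standard fact that the Hessian of relative entropy is the Bogoliubov--Kubo--Mori metric \cite{Petz}.

\begin{lemma}\label{lem:op}
Let $\sigma_0,\sigma_1$ be finite-dimensional states with $D(\sigma_1\|\sigma_0)<\infty$, and let $\sigma_t=(1-t)\sigma_0+t\sigma_1$. For every Hermitian $G$ and every $\beta>0$,
\begin{equation}\label{eq:op}
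\bigl(\tr(\sigma_1-\sigma_0)G\bigr)^2\le\frac{2D(\sigma_1\|\sigma_0)}{\beta}\max_{0\le t\le1}\Bigl\{2\tr\sigma_tG^2+e^{\beta/2}\tr\bigl(\sqrt{\sigma_t}\,G\sqrt{\sigma_t}\,G\bigr)\Bigr\}.
\end{equation}
For probability measures $P_0,P_1$ on any space and square-integrable $f$,
\begin{equation}\label{eq:cl}
(\E_1f-\E_0f)^2\le2D(P_1\|P_0)\max\{\E_0f^2,\E_1f^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Compressing $G$ to the support of $\sigma_0$ can only lower $\tr\sigma_tG^2$ and changes nothing else, so assume $\sigma_0>0$. Let $\Delta=\sigma_1-\sigma_0$ and $F(t)=D(\sigma_t\|\sigma_0)$. Then $F(0)=F'(0)=0$, so $F(1)=\int_0^1(1-t)F''(t)\,dt$. For $t<1$, in an eigenbasis of $\sigma_t$ with eigenvalues $p_i$,
\[
F''(t)=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\mu(p_i,p_j)},\qquad \mu(p,q)=\frac{p-q}{\log p-\log q},\quad \mu(p,p)=p .
\]
By the Cauchy--Schwarz inequality, $(\tr\Delta G)^2\le F''(t)\sum_{i,j}|G_{ij}|^2\mu(p_i,p_j)$. Thus \eqref{eq:op} follows from
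\[
\mu(p,q)\le\frac{p+q+e^{\beta/2}\sqrt{pq}}{\beta}.
\]
To verify this, let $z=|\log(p/q)|$. If $z\ge\beta$, then $\mu\le(p+q)/\beta$. Otherwise $\mu=\sqrt{pq}\,\frac{\sinh(z/2)}{z/2}\le\sqrt{pq}\,e^{\beta/2}/\beta$. The same argument with $F''(t)=\int(dP_1-dP_0)^2/dP_t$ proves \eqref{eq:cl}.
\end{proof}

Suppose that $f(x,s)$ depends on $s$ only through a finite-valued function $\hat s$. Let $\sigma_1$ be the state of $(K,\hat S,\sE)$ and $\sigma_0$ the product of its three marginals. By \eqref{eq:budget}, $D(\sigma_1\|\sigma_0)\le\Rh$. Let $G$ be block diagonal with blocks $G_{k,\hat s}=\sum_{x^n}f(x_k,\hat s)\Lambda_{x^n}$. Because the helper is oblivious, $M$ is independent of $(S^n,\sE)$, and hence $\tr(\sigma_1-\sigma_0)G=\Gamma(f)$.

The operator Jensen inequality gives $G_{k,\hat s}^2\le\sum_{x^n}f(x_k,\hat s)^2\Lambda_{x^n}$. For each $k$ the blocks of $\sigma_t$ sum over $\hat s$ to $\rho/n$, so each block is at most $\rho/n$. As the square root is operator monotone, $\tr(\sqrt{\sigma_t}\,G\sqrt{\sigma_t}\,G)\le\sum_{\hat s}\kappa(f(\cdot,\hat s))$. Consequently,
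\begin{equation}\label{eq:master}
\Gamma(f)^2\le\frac{2\Rh}{\beta}\Bigl(2\max\bigl\{\E f(X,S)^2,\E f(X,S')^2\bigr\}+e^{\beta/2}\sum_{\hat s}\kappa\bigl(f(\cdot,\hat s)\bigr)\Bigr).
\end{equation}

Set $\gamma=1$ for quantum help and $\gamma=\frac12$ for entanglement-assisted help. We shall use
\begin{equation}\label{eq:beta}
\beta=\gamma L-16\log L,\qquad\text{for which}\qquad e^{\beta/2}\eta^\gamma=O(L^{-7}).
\end{equation}
In view of \eqref{eq:first}, both upper bounds of Theorem~\ref{thm:main} will follow from
\begin{equation}\label{eq:goal}
\Gamma(\phi)\le\Bigl(1+O\Bigl(\frac{\log L}L\Bigr)\Bigr)\sqrt{\frac{4V\Rh}{\gamma L}} .
\end{equation}

\subsection{Discrete Channels}

The distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints \cite{Hof}. Hence, for every input PMF $P$,
\begin{equation}\label{eq:hof}
\dist(P,\Ps)=O\bigl(\|P\bW-Q_*\|_1+C_0-\E_P\,d\bigr).
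\end{equation}
By \eqref{eq:key}, \eqref{eq:kea}, and Pinsker's inequality, $\dist(P_X,\Ps)=O(\sqrt\eta)$.

Let $P^\circ\in\Ps$ have the largest support $\mathcal X^\circ$; on this set $d=C_0$. If a vector $c$ is supported on $\mathcal X^\circ$ and $c\bW=0$, then $\sum_xc(x)=0$, so $P^\circ+\epsilon c\in\Ps$ for small $\epsilon$. Regularity then gives $\sum_xc(x)\tphi(x,s)=0$. On $\mathcal X^\circ$, the function $\tphi(\cdot,s)$ therefore lies in the column space of $\bW$:
\[
\tphi(x,s)=f(x,s)+f_0(x,s),\qquad f(x,s)=\sum_y\bW(y|x)\,g_s(y),
\]
where $f_0(x,s)=0$ for $x\in\mathcal X^\circ$. Averaging with respect to $P^\circ$ shows that $g_s$ has mean zero under $Q_*$.

We have $\Gamma(\phi)=\Gamma(f)+\Gamma(f_0)$. Since $\Pr[X\notin\mathcal X^\circ]=O(\sqrt\eta)$, inequality \eqref{eq:cl} gives $\Gamma(f_0)=O(\sqrt{\Rh}\,\eta^{1/4})$, which is negligible. The laws of $(X,S)$ and $(X,S')$ are both within $O(\sqrt\eta)$ of $P\times Q_S$ for some $P\in\Ps$. So both second moments in \eqref{eq:master} are at most $V+O(\sqrt\eta)$.

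Pinsker's inequality and \eqref{eq:kea} give $\kappa(f(\cdot,s))=O(\sqrt\eta)$. With quantum help, Pinsker's inequality and \eqref{eq:kq1} bound the two terms of \eqref{eq:kq2} by $O(\eta)$ and $O(\sqrt{\Rh})$. In both models, then, $\kappa(f(\cdot,s))=O(\eta^\gamma)$. Now \eqref{eq:master}, with $\hat s=s$, and \eqref{eq:beta} give
\[
\Gamma(f)^2\le\frac{2\Rh}{\beta}\bigl(2V+O(1/L)\bigr),
\]
which proves \eqref{eq:goal}.

\subsection{The Gaussian Channel}

Here $\Gamma(\phi)=\E[XS]/(1+A)$, and we must truncate. We shall use the fact that
\begin{equation}\label{eq:mean}
(\text{mean of }P)^2\le2\sigma^2D\bigl(P\|\mathcal N(0,\sigma^2)\bigr).
\end{equation}
Let $t(x)=x\,\mathbf 1\{|x|>L\}$ and $a(x)=x-t(x)$. By \eqref{eq:kea}, $D(P_{Y'}\|Q_*)\le\eta$. The Donsker--Varadhan inequality, applied to $t(y)^2/(4(1+A))$, then gives $\E\,t(Y')^2=O(\eta+e^{-cL^2})=O(\eta)$, where $c>0$ is a constant. The noise in $Y'$ is independent of $X$ and has the sign of $X$ with probability one half. Therefore
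\[
\E\,t(X)^2\le2\,\E\,t(Y')^2=O(\eta).
\]

Let $\mathrm{id}$ be the identity function. By \eqref{eq:kea} and \eqref{eq:mean}, $\E[Y'|\tilde X]$ has mean square $O(\eta)$, so $\kappa(\mathrm{id})=O(\sqrt\eta)$.

With quantum help, use \eqref{eq:kq2} with $g=\mathrm{id}$. Its first term is $O(\eta)$ by \eqref{eq:kq1} and \eqref{eq:mean}. Its second term is the difference between the means of $y\tilde y$ under two laws: the true one, and the one that makes $Y'$ and $\tilde Y$ independent given $\Omega$. These laws have the same marginals, and their divergence is at most $\Rh$. The part $t(y)t(\tilde y)$ of $y\tilde y$ contributes $O(\eta)$ by the Cauchy--Schwarz inequality. The remainder is at most $L(|y|+|\tilde y|)$ in magnitude, and it contributes $O(L\sqrt{\Rh})=O(\eta)$ by \eqref{eq:cl}.

In both models we conclude that $\kappa(a)\le2\kappa(\mathrm{id})+2\kappa(t)=O(\eta^\gamma)$.

Let $\hat S$ be $S$ clipped to $[-L,L]$ and rounded toward zero to a multiple of $L^{-3}$. Then $\E\hat S=0$, $\E\hat S^2\le1$, and $\E(S-\hat S)^2=O(L^{-6})$. Split
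\[
\E[XS]=\E[a(X)\hat S]+\E[a(X)(S-\hat S)]+\E[t(X)S].
\]
The second term is $O(\sqrt{\Rh}/L^2)$ by \eqref{eq:cl}. The third is $O(\sqrt{\Rh\eta})$, because $\E[S|X]$ has mean square at most $2\Rh$ by \eqref{eq:mean}.

The first term is $\Gamma(f)$ for $f=a(x)\hat s$. Here $\E f(X,S')^2\le A$ and, by Pinsker's inequality, $\E f(X,S)^2\le A+O(L^4\sqrt{\Rh})$. Moreover, $\sum_{\hat s}\kappa(\hat s\,a)=O(L^6\eta^\gamma)$. So \eqref{eq:master} and \eqref{eq:beta} give
\[
\Gamma(f)^2\le\frac{2\Rh}\beta\bigl(2A+O(1/L)\bigr).
\]
Since $V=A/(1+A)^2$, this proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Quantizing the Gaussian Output}\label{app:quant}

Partition $[-1/\Rh,1/\Rh]$ into $O(\Rh^{-2})$ intervals of length at most $\Rh$, and add the two remaining half-lines. Let $[y]$ be the cell of $y$. Define a density $u$ on each cell: uniform on the bounded cells, and $e^{-(|y|-1/\Rh)}$ on the half-lines. Let $v(y|x)$ be the $\mathcal N(x,1)$ density conditioned on the cell $[y]$. Then
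\begin{align*}
I(M;Y^n\mid[Y]^n\sD)&\le I(MX^n\sD;Y^n\mid[Y]^n)\le D\Bigl(\rho_{MX^n\sD Y^n}\Bigm\|\rho_{MX^n\sD[Y]^n}\prod_ku(y_k)\Bigr)\\
&=D\Bigl(\rho_{MX^n\sD Y^n}\Bigm\|\rho_{MX^n\sD[Y]^n}\prod_kv(y_k|x_k)\Bigr)+n\,\E\log\frac{v(Y|X)}{u(Y)} .
\end{align*}
The last divergence equals the divergence in \eqref{eq:YY} minus its quantized version, so it is at most $n\Rh$.

On a bounded cell, $\log(v/u)\le\Rh|S|+\Rh^2$. A half-line that contains $Y=X+S$ has $\mathcal N(X,1)$-probability at least $\int_{|S|}^\infty\varphi\ge\varphi(S)/(1+|S|)$, so there $\log(v/u)\le|S|+|Y|$. The half-lines thus contribute at most $\Rh\,\E[|Y|(|S|+|Y|)]=O(\Rh)$ to the expectation. The loss due to quantization is therefore $O(n\Rh)$.

\section{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

For the Gaussian channel the claims follow from the formulas $\Ccl(\Rh)=C_0+\Rh$ \cite[Remark~5]{LM} and $\Ccog(\Rh)=\frac12\log\bigl(1+A+2\sqrt{A(1-e^{-2\Rh})}\bigr)+\Rh$ \cite{LWYG}.

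For an SD-DMC, by \cite{LWY}, $\Ccog(\Rh)$ is the maximum of $I(U;Y|U_0)-I(U;S|U_0)+\Rh$ subject to $I(U;S|U_0)\le\Rh$, where $U_0$ is independent of $S$ and $X$ is a function of $\bar U=(U,U_0)$. Since $I(\bar U;Y|X)\le I(\bar U;S|X)$,
\begin{equation}\label{eq:dropU}
I(U;Y|U_0)-I(U;S|U_0)\le I(\bar U;Y)-I(\bar U;S)\le I(X;Y)-I(X;S).
\end{equation}
So it is optimal to take $U=X$ and $U_0$ constant:
\begin{equation}\label{eq:cog}
\Ccog(\Rh)=\max_{I(X;S)\le\Rh}\bigl\{I(X;Y)-I(X;S)\bigr\}+\Rh .
\end{equation}
By continuity, the input marginal of a maximizer approaches $\Ps$ as $\Rh\downarrow0$. The middle term of \eqref{eq:identity} is at most $I(X;S)$. Hence, by \eqref{eq:cl},
\[
\Ccog(\Rh)\le C_0+\Gamma(\tphi)+\Rh\le C_0+\sqrt{2\Rh(V+o(1))}+\Rh .
\]
Conversely, for $P$ attaining $V$, the choice $Q_{X|S}=P\cdot(1+2\delta\tphi)$ has $I(X;S)=(2+o(1))\delta^2V$, and \eqref{eq:perturb} gives the matching lower bound.

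For classical oblivious help, put $U=(T,K)$. Given $U$, the letters $X$ and $S$ are independent, with laws $P_U$ and $Q_U$. Define
\[
\Delta=\|Q_U-Q_S\|_1,\qquad w=\|P_{Y|U}-Q_*\|_1,\qquad z=C_0-\E_{P_U}d\in[0,C_0].
\]
Pinsker's inequality gives $\E\Delta^2\le2\Rh$. The $n$-letter form of \eqref{eq:identity} conditioned on $T$, together with \eqref{eq:YY}, superadditivity, and Pinsker's inequality, yields
\[
\tfrac1nI(M;Y^n|T)=\tfrac1nI(X^n;Y^n|T)\le\E\,\phi(X,S)+\Rh-\tfrac12\E w^2 .
\]
Moreover,
\[
\E\,\phi(X,S)=C_0-\E z+\E\sum_s\bigl(Q_U(s)-Q_S(s)\bigr)\sum_xP_U(x)\tphi(x,s).
\]
The inner sum vanishes when $P_U\in\Ps$, so by \eqref{eq:hof} it is $O(w+\Delta+z)$. The rate is thus at most $C_0+\Rh+\E[c\Delta(w+\Delta+z)-z-w^2/2]$ for a constant $c$. Using $z\ge z^2/(1+C_0)$ and completing squares, we bound the expectation by $O(\E\Delta^2)=O(\Rh)$.

\section{Proof of Proposition~\ref{prop:ns}}\label{app:ns}

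The proof extends the symmetrization used in \cite{Mat,YJNS}. Here $s,x,y$ denote $n$-sequences. A box is a conditional PMF $Z(t,x,\hat m\mid s;\,m,t';\,y,t'')$ under which the outputs of any set of parties have a law that depends only on the inputs of those parties. It is used with $t'=t''=t$.

\emph{Direct part.} By convexity of $I(X;S)$ in $Q_{X|S}$ and by continuity, we may assume $I(X;S)<\Rh$. Let $R>0$ be below both terms of the minimum. Put $q=Q_X^n$. Let $p(x|s)$ be $Q_{X|S}^n$ restricted to weakly typical pairs, with the missing mass distributed according to $q$. Let $r_0(x,s,y)$ be $Q_{X|S}^n(x|s)$ restricted to typical triples, and let $u_0=\max_sr_0$. The usual typicality estimates give, for large $n$,
\[
p,\,u_0\le\frac{\cT q}4,\qquad\sum_xr_0\le\frac1\cM,\qquad\sum_xu_0\le\frac{\cT}{2\cM}.
\]
Define $r=r_0+\theta(s,y)(p-r_0)$ and $u=u_0+\theta'(y)q$ so that
\begin{equation}\label{eq:sums}
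\sum_xr(x,s,y)=\frac1\cM,\qquad\sum_xu(x,y)=\frac\cT\cM .
\end{equation}
Then $0\le\theta\le1/\cM$ and $\cT/(2\cM)\le\theta'\le\cT/\cM$. It follows that $r\le\min\{p,u\}$ and $u+p\le\cT q$.

Let $t$ be uniform. If $t'=t$, output $x$ with probability $p$, and output $x$ together with $\hat m=m$ with probability $r$. If $t'\ne t$, use $(\cT q-p)/(\cT-1)$ and $(u-r)/(\cT-1)$ instead. Wrong guesses are equiprobable. Summing over the output of any one party removes the dependence on that party's input, so the box is non-signaling. Its success probability is at least $\sum Q_S^nW^nr_0$, which tends to one.

\emph{Converse part.} Given a box, define
\begin{align*}
p(x|s)&=\tfrac1\cM\textstyle\sum_{m,t}Z(t,x|s;m,t),& r(x,s,y)&=\tfrac1\cM\textstyle\sum_{m,t}Z(t,x,m|s;m,t;y,t),\\
q(x)&=\tfrac1{\cM\cT}\textstyle\sum_{m,t}Z(x|m,t),& u(x,y)&=\tfrac1\cM\textstyle\sum_{m,t}Z(x,m|m,t;y,t).
\end{align*}
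Then $p(\cdot|s)$ and $q$ are PMFs, $p\le\cT q$, $r\le\min\{p,u\}$, and \eqref{eq:sums} holds. Under the law $P=Q_S^n\,p\,W^n$ we thus have $I(X^n;S^n)\le n\Rh$, and the mean of $\tau=r/p\in[0,1]$ is the success probability.

Let $i_1=\log\frac{P(x|s,y)}{p(x|s)}$ and $i_2=\log\frac{P(x|y)}{p(x|s)}$. By \eqref{eq:sums}, $\E[\tau e^{-i_1}]\le1/\cM$ and $\E[\tau e^{-i_2}]\le\cT/\cM$. If $\E\tau\to1$, then with probability tending to one, $i_1\ge nR-\sqrt n$ and $i_2\ge n(R-\Rh)-\sqrt n$. The negative parts of $i_1$ and $i_2$ are at most $-\log P(x|s,y)$ and $-\log P(x|y)$, which have second moments $O(n^2)$. Taking expectations gives
\[
nR\le I(X^n;Y^n|S^n)+o(n),\qquad n(R-\Rh)\le I(X^n;Y^n)-I(X^n;S^n)+o(n).
\]
Finally, $I(X^n;Y^n|S^n)\le nI(X;Y|S)$. With $\bar U=(K,X^n,S^{K-1})$, we also have $I(X^n;Y^n)\le nI(\bar U;Y)$ and $I(X^n;S^n)=nI(\bar U;S)\ge nI(X;S)$. The second inequality in \eqref{eq:dropU} completes the proof.

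\end{document}
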